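# Which LP Relaxations of the Pairwise Min-Sum Problem Can Be Approximated in Almost-Linear Time? A Classification by Zero Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving the LP relaxation of the min-sum labeling problem exactly is as hard as general linear programming, already for Potts costs. We ask what happens when the costs are finite and non-negative and a relative error is allowed. We classify pairwise problems by the bipartite graphs formed by the zeros of their cost tables, taken up to relabeling. For two classes of graphs, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ can be found in almost-linear time. This assumes that $1/\varepsilon$, $\log(1/\delta)$, the bit sizes of the costs, and the ratios between non-zero costs within a pairwise table are polylogarithmic. For every class contained in neither of the two, the same task with any factor in place of $1+\varepsilon$ is as hard as solving a general bounded sparse linear program to high accuracy. A randomized variant of the algorithm covers metric labeling for every metric, without the assumption on ratios. Our main tool is an almost-linear time algorithm for bounded systems of linear inequalities with arbitrary signs. It keeps unit two-variable inequalities exact and satisfies all the others up to a small relative error and an additive $\delta$.

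**Keywords:** Markov random field, discrete energy minimization, valued constraint satisfaction, linear programming relaxation, metric labeling, almost-linear time.

## 1 Introduction

The min-sum labeling problem has a natural LP relaxation [19], on which many algorithms for MAP inference are built. Průša and Werner showed that every linear program reduces to this relaxation in linear time [14]. They then asked whether some useful subclass is significantly easier, and answered negatively for attractive Potts costs [15,16]. Similar results hold for many other relaxations [17].

These results concern exact solutions. In applications the costs are usually non-negative, and a solution within one percent of the optimum would do. It is noted in [15] that the reductions given there need not preserve approximation ratios. The question therefore remains open for relative error. Standard guarantees for message passing (e.g., [11]) do not settle it, because their error is additive and scales with the largest costs, which can exceed the optimum by any factor.

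We answer this question for all subclasses defined by the *zero patterns* of the pairwise cost tables, up to relabeling. We identify two classes of patterns for which the relaxation can be approximated in almost-linear time, if the non-zero costs within each table are comparable (Theorem 5). These classes cover attractive and repulsive Potts costs, semimetrics, permutation constraints, and weighted clauses of bounded width. Every class not contained in one of them is as hard as high-accuracy linear programming, whatever the approximation factor (Theorem 6). For the metric labeling problem [3,10] we also remove the assumption of comparable costs (Theorem 8). In both algorithms the number of labels is part of the input.

The algorithms come from a result on general linear programs (Theorem 3). Fast relative-error solvers are well known for packing and covering programs, whose coefficients are non-negative [12,20]. We allow non-negative combinations of the variables on *both* sides of an inequality, and we let these variables be differences that must stay exactly non-negative. We are not aware of an earlier result of this kind.

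The solver follows the $\ell_1$ potential-reduction scheme of Chen et al. [4] and uses the data structure of van den Brand et al. [2] as a black box. What we add is a potential for which cuts remain good descent directions when arbitrary side constraints are present. We also give a decoding that turns the approximate solution into a feasible one.

## 2 Min-sum Problem and Its LP Relaxation

Let $(V,E)$ be a graph of *objects* and *object pairs*, and let $K$ be a set of $k\ge2$ *labels*. The unary costs $g_u(a)$ and pairwise costs $g_{uv}(a,b)$ are integers in $[0,W]$. The *local marginal polytope* $\Lambda$ consists of the vectors $\boldsymbol\mu$ in which each $\mu_u$ is a probability distribution on $K$, and each $\mu_{uv}$ is a distribution on $K\times K$ with marginals $\mu_u$ and $\mu_v$. The LP relaxation is

$$\mathrm{OPT}=\min\{\,\mathbf g^\top\boldsymbol\mu\mid\boldsymbol\mu\in\Lambda\,\}. \tag{1}$$

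Once the $\mu_u$ are fixed, finding the best $\mu_{uv}$ is a transportation problem. All these problems together can be solved in almost-linear time by minimum-cost flow [2,4]. It therefore suffices to find good unary pseudomarginals.

The *zero pattern* of $g_{uv}$ is the bipartite graph with edges $\{(a,b)\mid g_{uv}(a,b)=0\}$, with isolated labels deleted. We call its two sides rows and columns, and we consider patterns up to isomorphism. A pattern with rows $A$ and columns $B$ is

- a *matching* if it is a bijection between $A$ and $B$, possibly empty;
- *complete* if it equals $A\times B$;
- a *fan* with center $(a,b)$ if it equals $(\{a\}\times B)\cup(A\times\{b\})$;
- a *co-matching* if it is $A\times B$ with a set of disjoint edges removed, possibly none.

Let $\mathcal F$ be the class of matchings, complete patterns and fans. These are the 0/1/all constraints of Cooper, Cohen and Jeavons [5]. Let $\mathcal C$ be the class of matchings and co-matchings.

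The *spread* $R\ge1$ of an instance is the largest ratio of two non-zero entries of the same pairwise table. It does not restrict the unary costs or the ratios between different tables.

## 3 Summary of Results

We consider three problems. For the last one, a *slack* is an affine function of the form $\pm x_i\pm x_j+b$ or $\pm x_i+b$. A *balance* is an inequality $P(\mathbf x)\le Q(\mathbf x)$ in which $P$ and $Q$ are non-negative combinations of given slacks and of the constant 1.

**Problem:** ApproxLP$(\mathcal Z)$, where $\mathcal Z$ is a class of patterns
**Instance:** $(V,E,K,\mathbf g)$ with all zero patterns in $\mathcal Z$, and $\varepsilon,\delta\in(0,1)$.
**Solution:** $\boldsymbol\mu\in\Lambda$ with $\mathbf g^\top\boldsymbol\mu\le(1+\varepsilon)\mathrm{OPT}+\delta$.

**Problem:** AccurateLP
**Instance:** Integer $\mathbf A,\mathbf b$ such that $\mathbf{Ax}=\mathbf b$ has a solution in $[0,1]^n$, and $\delta\in(0,1)$.
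**Solution:** $\mathbf x\in[0,1]^n$ with $\|\mathbf{Ax}-\mathbf b\|_\infty\le\delta$.

**Problem:** RelativeLP
**Instance:** A list of slacks, a list of balances, numbers $\kappa,\delta\in(0,1)$ and $U\ge1$, and a point at which all slacks are at least $1/U$. The coefficients are at most $U$. The slacks are at most $U$ on the set $D$ where all of them are non-negative.
**Solution:** $\mathbf x\in D$ with $P(\mathbf x)\le(1+\kappa)Q(\mathbf x)+\delta$ for every balance, or the correct answer that no point of $D$ satisfies all balances exactly.

AccurateLP is the feasibility form of bounded linear programming at high accuracy. No almost-linear time algorithm is known for it; see [21] for recent general-purpose bounds.

**Instance Sizes.** The size of a min-sum instance is $N=(|V|+|E|)k^2$. For the other two problems, $N$ counts the variables and the non-zero terms. *Throughout, we assume that $1/\varepsilon$, $1/\kappa$ and the bit sizes of all input numbers, including $\delta$, are polylogarithmic in $N$.* Almost-linear time means $N^{1+o(1)}$.

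**Existing Results.** The finite-valued languages for which (1) is tight are characterized in [18]. The role of zero costs in constant-factor approximation of the non-relaxed problem is studied in [6]. On the cost of solving (1), the following is known.

**Theorem 1** ([15,16]). *Linear programming reduces in linear time to solving (1) exactly for attractive Potts costs with 3 labels.*

We will use the min-ratio cut data structure of [2, §3]. For a vector $\Delta$ indexed by the nodes of a graph and an edge $e=(i,j)$, write $\Delta_e=\Delta_i-\Delta_j$.

**Theorem 2** ([2]). *Consider a graph of size $M$ with edge lengths $\ell_e>0$, edge gradients $w_e$, node potentials $\mathbf p$ and a threshold $\gamma\in(0,1)$, all of polylogarithmic bit size. For some $\alpha=M^{o(1)}$, a deterministic data structure with initialization time $M^{1+o(1)}$ maintains an implicit 0/1 vector $\mathbf c$ on the nodes and numbers $G\le0<H$ such that*

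$$\sum_e w_ec_e=G,\qquad\sum_e\ell_e|c_e|\le H,\qquad\frac GH\le\frac1\alpha\min_\Delta\frac{\sum_ew_e\Delta_e}{\sum_e\ell_e|\Delta_e|}.$$

*In amortized time $M^{o(1)}$ one can read a potential, reset the length and gradient of an edge, or make a step $\mathbf p\leftarrow\mathbf p+\tau\mathbf c$ with $0<\tau\le1/H$. After each step it reports a set of edges. This set includes every $e$ for which $\ell_ep_e$ has changed by at least $\gamma$ since $e$ was last reset or reported. Over $t$ steps, the number of reported edges and the time to report them are at most $M^{o(1)}t/\gamma$.*

**Contributions.** Our first result is not specific to labeling problems.

**Theorem 3.** RelativeLP *can be solved deterministically in almost-linear time.*

**Corollary 4.** *If $\mathbf{Ax}=\mathbf b$ has a solution in $[0,1]^n$, then in almost-linear time one can find $\mathbf x\in[0,1]^n$ with $|\mathbf{Ax}-\mathbf b|\le\kappa(|\mathbf A|\mathbf x+|\mathbf b|)+\delta$ in every component.*

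*Proof.* Use the slacks $x_j$ and $1-x_j$. In each equation, move the negative terms to the other side and write two balances. ∎

Up to $\delta$, this is the componentwise backward error of Oettli and Prager [13]. The next two theorems form the classification.

**Theorem 5.** *If $\mathcal Z\subseteq\mathcal F$ or $\mathcal Z\subseteq\mathcal C$, then* ApproxLP$(\mathcal Z)$ *can be solved deterministically in almost-linear time on instances of polylogarithmic spread.*

**Theorem 6.** *For every other class $\mathcal Z$,* AccurateLP *reduces in time $N\,\mathrm{polylog}\,N$ to* ApproxLP$(\mathcal Z)$ *with costs in $\{0,1\}$ and a fixed number of labels. This remains true if $1+\varepsilon$ is replaced by an arbitrary factor.*

**Corollary 7.** *A solution of cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ can be found in almost-linear time for the LP relaxations of*

1. *problems mixing attractive costs $h_{uv}[\![a\ne b]\!]$ and repulsive costs $h_{uv}[\![a=b]\!]$;*
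2. *problems of polylogarithmic spread whose pairwise tables vanish exactly on the diagonal;*
3. *minimizing the weight of violated clauses in a CNF formula of bounded width.*

*Proof.* In the first two cases the patterns lie in $\mathcal C$. In the third, represent each variable by an object, and each clause by an object with one label per literal. Exclude the unused labels by large unary costs. Charge the clause weight $h$ when the chosen literal is false. These patterns are co-matchings. If the literals have values $z_i$, the clause contributes $h\max\{0,1-\sum_i z_i\}$, as in the usual relaxation. ∎

**Theorem 8.** *Let $g_{uv}=h_{uv}d$ with integers $h_{uv}\ge0$ and an integer-valued metric $d$ on $K$ of arbitrary spread. A randomized almost-linear time algorithm finds, with high probability, $\boldsymbol\mu\in\Lambda$ of cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$.*

We prove Theorem 3 in §4, Theorem 5 in §5, Theorem 8 in §6, and Theorem 6 in §7.

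## 4 Solving a System up to Relative Error

### 4.1 Elementary Reductions

We first simplify the system in three steps.

*Short balances.* Arrange the terms of $P$ as the leaves of a balanced binary tree. For each inner node, add a variable $z$ with slacks $z$ and $2NU^2-z$, and require the sum of its two children to be at most $z$. Treat $Q$ likewise, with the inequalities reversed, and compare the two roots. The trees have depth $O(\log N)$, so it suffices to divide $\kappa$ by $O(\log N)$ and $\delta$ by $O(N)$.

*Differences.* We apply the usual doubling of variables [9]. Introduce potentials $p_i^+,p_i^-$ and put $x_i=(p_i^+-p_i^-)/2$. A slack $\sigma x_i+\sigma'x_j+b$ with signs $\sigma,\sigma'$ is the average of

$$p_i^{\sigma}-p_j^{-\sigma'}+b\qquad\text{and}\qquad p_j^{\sigma'}-p_i^{-\sigma}+b.$$

We require both expressions to be non-negative and use their average in the balances. For a one-variable slack, a common potential $p_0$ replaces $p_j^\pm$. Solutions transfer in both directions, since we may take $p_i^\pm=\pm x_i$ and $p_0=0$.

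*Private slacks.* We duplicate slacks so that each occurs in at most one balance.

The slacks now have the form $s_e=p_e+b_e$ for the edges $e$ of a graph. Each balance $P_j\le Q_j$ involves $O(1)$ edges, which we call a *group*. An edge in no balance forms a group by itself. Let $M=O(N)$ bound the numbers of nodes, edges and balances. Enlarge $U$ to $\mathrm{poly}(NU)$ so that it bounds all $s_e,P_j,Q_j$ whenever the slacks are non-negative.

### 4.2 The Potential

Choose a polylogarithmic integer $L$ with

$$\kappa L\ge16,\qquad 24LUe^{-\kappa L/8}\le\frac{\delta}{20M}. \tag{2}$$

For each balance, put

$$X_j=P_j+Q_j+\tfrac\delta2,\qquad Y_j=(2+\kappa)\left(Q_j+\tfrac\delta2\right),\qquad\psi_j=Y_j\,(X_j/Y_j)^L,$$

and let $\Psi=\sum_j\psi_j$. Note that $X_j\ge Y_j/3$ and $\delta\le Y_j\le6U$. If $\Psi\le\delta$, then $X_j\le Y_j$ for every $j$, which gives $P_j\le(1+\kappa)Q_j+\delta$. Our goal is thus to reach $\Psi\le\delta$.

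Let $\omega=\delta/(2U^2)$. For a parameter $\eta\ge\delta/(20M)$, define

$$\Phi=\frac\Psi\eta+\sum_e\left(\log\frac U{s_e}+\frac\omega{s_e}\right).$$

Every summand is non-negative. Let $x_e$ and $y_e$ be the coefficients of $s_e$ in $X_j$ and $Y_j$, where $j$ is the balance containing $e$. We set

$$w_e=\frac{\partial\Phi}{\partial s_e}=-\frac{1+\omega/s_e}{s_e}+\frac{\psi_j}\eta\left(L\frac{x_e}{X_j}-(L-1)\frac{y_e}{Y_j}\right), \tag{3a}$$

$$\ell_e=L\,\frac{1+\omega/s_e}{s_e}+L\,\frac{\psi_j}\eta\left(\frac{x_e}{X_j}+\frac{y_e}{Y_j}\right). \tag{3b}$$

If $e$ is in no balance, the terms with $\psi_j$ are absent.

The lengths (3b) charge each edge separately, so they ignore any cancellation inside a balance. The next lemma shows that the tolerance $\kappa$ pays for this.

**Lemma 9.** *Suppose that the system has an exact solution. At every point $\mathbf p$ with positive slacks and $\Psi\ge10M\eta$, there is a direction $\Delta$ with*

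$$\sum_ew_e\Delta_e\le-\frac1{8L}\sum_e\ell_e|\Delta_e|<0.$$

*Proof.* Mix an exact solution with the starting point, giving the latter the weight $\delta/(2U)$. Call the result $\mathbf p^*$, and mark values at this point by a star. Then $s_e^*\ge\omega$ and $P_j^*\le Q_j^*+\delta/2$. The latter gives $X_j^*\le2Y_j^*/(2+\kappa)$. Take $\Delta=\mathbf p^*-\mathbf p$.

Consider one balance and drop its index. Put $q=Y^*/Y$ and $\rho=X/Y$. The derivative of $\psi$ along $\Delta$ is

$$\psi'=\psi\,\bigl(L\,X^*/X-(L-1)q-1\bigr).$$

If $\rho\ge1-\kappa/8$, then

$$\frac{X^*}X\le\frac{2q}{(2+\kappa)(1-\kappa/8)}\le(1-\kappa/8)\,q,$$

and $\kappa L\ge16$ gives $\psi'\le-\psi(1+q)$. If $\rho<1-\kappa/8$, we use the bound $X^*/X\le3q$, which always holds. By (2),

$$\psi'+\psi(1+q)\le4L\psi q=4LY^*\rho^L\le\eta.$$

In both cases, therefore, $\psi'/\eta\le-\psi(1+q)/\eta+1$. Moreover, $|\Delta_e|\le s_e+s_e^*$ implies

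$$\sum_e\left(\frac{x_e}X+\frac{y_e}Y\right)|\Delta_e|\le2+\frac{X^*}X+q\le4(1+q). \tag{4}$$

Next consider the barrier term of an edge, and put $n_e=(1+\omega/s_e)|\Delta_e|/s_e$. If $\Delta_e\ge0$, the derivative of this term is $-n_e$. Otherwise $s_e>s_e^*\ge\omega$, so $n_e\le2$ and the derivative is $n_e\le-n_e+4$.

Let $S=\sum_en_e+\sum_j\psi_j(1+q_j)/\eta$. Then $S\ge\Psi/\eta\ge10M$, and hence

$$\sum_ew_e\Delta_e\le-S+5M\le-S/2.$$

By (4), $\sum_e\ell_e|\Delta_e|\le4LS$. ∎

### 4.3 The Algorithm and Its Complexity

Put $\gamma=c/(\alpha L)$ for a small constant $c>0$. The data structure of Theorem 2 stores the values $\bar w_e,\bar\ell_e$ of (3) from the last time the group of $e$ was reset. Whenever an edge is reported, we reset its whole group.

Start at the given point with $\eta=\max\{\Psi,\delta\}/M$, and repeat the following phase.

1. Initialize the data structure at the current point.
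2. While $G/H\le-1/(16\alpha L)$, make a step with $\tau=\gamma/H$ and reset the reported groups.
3. Compute $\Psi$. If $\Psi\ge10M\eta$, answer 'infeasible'. Otherwise return the current point if $10M\eta\le\delta$, and halve $\eta$ if not.

*The stored values are accurate.* Let $\bar s_e$ be the slack at the last reset. At all times, including during a step, $\bar\ell_e|s_e-\bar s_e|\le2\gamma$. Since $\bar\ell_e\ge L/\bar s_e$, each of $s_e,X_j,Y_j$ is within a factor $1\pm2\gamma/L$ of its value at the reset. In particular, the slacks stay positive.

Every summand in (3) is a monomial in these quantities with exponents $O(L)$, so it changes by a factor $1+O(\gamma)$. Each summand of (3a) is bounded in absolute value by the corresponding summand of (3b). Thus

$$|w_e-\bar w_e|=O(\gamma)\,\bar\ell_e,\qquad\ell_e=(1+O(\gamma))\,\bar\ell_e. \tag{5}$$

*The answer is correct.* Suppose that the system is feasible and $\Psi\ge10M\eta$. By Lemma 9 and (5), some direction has stored ratio at most $-1/(16L)$, so the loop continues. Hence the answer 'infeasible' is never wrong. A returned point has $\Psi\le\delta$.

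*There are few steps.* By (5), each step changes $\Phi$ by at most

$$\tau G+O(\gamma)\,\tau H\le-\frac\gamma{16\alpha L}+O(\gamma^2)\le-\frac\gamma{32\alpha L}.$$

Initially, $\Phi\le M\,\mathrm{polylog}\,N$. There are $O(L\log(MU/\delta))$ phases, and each halving of $\eta$ increases $\Phi$ by at most $10M$. As $\Phi\ge0$, the total number of steps is $M^{1+o(1)}$. By Theorem 2, the same bound holds for the number of resets and for the running time.

Finally, $\Phi\le M\,\mathrm{polylog}\,N$ throughout, while $s_e\ge\omega/\Phi$ and $\psi_j/\eta\le\Phi$. All lengths therefore lie between $2^{-\mathrm{polylog}\,N}$ and $2^{\mathrm{polylog}\,N}$. Computing (3) and $\tau$ to polylogarithmically many bits preserves the estimates above. This proves Theorem 3.

## 5 Encoding a Min-sum Problem

Applying Corollary 4 directly to (1) is not enough. A heavy object pair may carry mass close to 1 at zero cost, and a relative error in that mass is expensive to repair. We will encode (1) so that the error on each pair is proportional to its *costly* mass only.

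In this section and the next, the solver runs with tolerances $\kappa$ and $\delta_0$. An equation stands for two inequalities. Note that an approximately satisfied balance gives $P-Q\le\kappa\min\{P,Q\}+\delta_0$.

### 5.1 An Elementary Construction

The construction COMPARE encodes an inequality

$$H_1-H_2\le h_1-h_2.$$

Here each $H_i$ is a variable in $[0,1]$ or one minus such a variable, and each $h_i$ is a non-negative combination of slacks. We add a variable $m$, the slacks $H_1-m$, $H_2-m$ and $m+1$, and the balances

$$H_1-m\le h_1,\qquad(H_1-m)+h_2\le(H_2-m)+h_1.$$

If the inequality holds, then $m=\min\{H_1,H_2\}$ satisfies both balances. Conversely, in an approximate solution the first balance bounds the left side of the second by $O(h_1+h_2+\delta_0)$. Hence

$$H_1-H_2\le h_1-h_2+O\bigl(\kappa(h_1+h_2)+\delta_0\bigr). \tag{6}$$

The error does not depend on the size of $H_1$ or $H_2$.

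### 5.2 The Encoding

For a small constant $c>0$, put

$$\lambda=\frac{c\varepsilon}R,\qquad\delta_0=\frac{c\lambda\delta}{NW},\qquad J=\lceil\log_2(1/\delta_0)\rceil,\qquad\kappa=\frac{c\lambda}J.$$

We use variables $y_u(a)$ for the unary pseudomarginals. For each object pair $uv$, we use variables $\nu(a,b)$ for those pairwise pseudomarginals that have non-zero cost. We write $\nu_u(a)$ and $\nu_v(b)$ for their row and column sums, and $|\nu|$ for their total. One more variable $t$ is constrained by $t=|\nu|$. All variables except those added by COMPARE are confined to $[0,1]$ by slacks.

*Object pairs.* We impose the balances

$$\nu_u(a)\le y_u(a),\qquad\nu_v(b)\le y_v(b), \tag{7}$$

with equality for labels that do not occur in the zero pattern. Using COMPARE, we also impose the following, according to the type of the pattern:

$$y_u(a)-y_v(b)=\nu_u(a)-\nu_v(b)\quad\text{for each edge $(a,b)$ of a matching}, \tag{8a}$$

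$$(1-y_u(a))-y_v(b)\le t-\nu_u(a)-\nu_v(b)\quad\text{for the center $(a,b)$ of a fan}, \tag{8b}$$

$$y_u(a)-(1-y_v(b))\le\nu_u(a)+\nu_v(b)-t\quad\text{for each edge $(a,b)$ missing from a co-matching}. \tag{8c}$$

We use only (8a) and (8b) for the class $\mathcal F$, and only (8a) and (8c) for $\mathcal C$. Every $\boldsymbol\mu\in\Lambda$ satisfies (7) and (8), because $\mu_{uv}-\nu$ is a measure of mass $1-|\nu|$ supported on the pattern.

*Objects.* For all $a\ne b$, we make $1-y_u(a)-y_u(b)$ a slack and impose

$$1-y_u(a)-y_u(b)=\sum_{a'\ne a,b}y_u(a'). \tag{9}$$

To keep the system small, we introduce a variable equal to the sum of $y_u$ over each dyadic interval of labels. The right side of (9) is then a sum of $O(\log k)$ such variables.

Let $T(y)$ be the sum of all entries of $y$ except the two largest. Applying (9) to these two entries shows that an approximate solution satisfies

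$$\Bigl|1-\sum_ay_u(a)\Bigr|=O\bigl(\kappa T(y_u)+k\delta_0\bigr). \tag{10}$$

*Objective.* A final balance says that the total cost of $y$ and $\nu$ is at most $F$.

The system has $O(N\log N)$ terms. Setting $y=1/4$, $m=-1/2$ and all other variables to $1/2$ gives a valid starting point. The system is exactly feasible whenever $F\ge\mathrm{OPT}$. We apply Theorem 3 for all $F=\delta_0(1+\kappa)^i\le2NW$ with $i\ge0$, and keep the solution for the smallest successful $F$. Its cost is at most $(1+O(\kappa))\mathrm{OPT}+O(\delta_0)$.

### 5.3 The Decoding

Simply normalizing $y_u$ could violate (8b) or (8c) by far more than $|\nu|$. We therefore first distort all values by a common function, chosen so that the normalization then acts in the harmless direction. For $z\in[0,1]$, let

$$\chi_\theta(z)=\min\{z,\theta\}-\min\{1-z,\theta\}+\theta(1-2z),\qquad\chi=\frac1J\sum_{i=1}^J\chi_{2^{-i}}.$$

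The function $\chi$ is 1-Lipschitz, and it satisfies $\chi(0)=0$ and $\chi(1-z)=-\chi(z)$.

**Lemma 10.** *Every probability vector $y$ satisfies $\sum_a\chi(y_a)\ge\bigl(T(y)/2-k\delta_0\bigr)/J$.*

*Proof.* Let $y_1\ge y_2\ge\dots\ge y_k$ and $\theta\le1/2$. Since $1-y_a\ge\theta$ for $a\ge2$,

$$\sum_a\chi_\theta(y_a)=\sum_a\min\{y_a,\theta\}-\min\{1-y_1,\theta\}-\theta.$$

For $\theta>y_1$, this is at least $1-2\theta$. For $y_2<\theta\le y_1$, it equals $1-y_1-\min\{1-y_1,\theta\}$. For $\theta\le y_2$, it equals $\sum_{a\ge3}\min\{y_a,\theta\}$. So it is always non-negative.

If $y_2\ge2^{-J}$, one of our values of $\theta$ lies in $(y_2/2,y_2]$ and contributes at least $T(y)/2$. Otherwise $T(y)\le k\delta_0$. ∎

Put $\varphi(z)=z\pm\lambda\chi(z)$, with the plus sign for $\mathcal C$ and the minus sign for $\mathcal F$. We output

$$\mu_u(a)=\frac{\varphi(y_u(a))}{S_u},\qquad S_u=\sum_a\varphi(y_u(a)).$$

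We have $S_u=1+O(\lambda)$ and $\mu_u(a)=(1+O(\lambda))\,y_u(a)$. Thus the unary costs grow by a factor of at most $1+O(\lambda)$.

Apply Lemma 10 to the normalized vector $y_u$. Together with (10) and the Lipschitz property of $\chi$, it gives

$$\pm(S_u-1)\ge\frac{\lambda T(y_u)}{4J}-O\bigl(\kappa T(y_u)+k\delta_0\bigr)\ge-O(k\delta_0). \tag{11}$$

Up to $O(k\delta_0)$, we therefore have $\mu_u(a)\le\varphi(y_u(a))$ for $\mathcal C$ and $\mu_u(a)\ge\varphi(y_u(a))$ for $\mathcal F$.

**Lemma 11.** *For every object pair, some distribution with marginals $\mu_u,\mu_v$ has cost at most $(1+O(R\lambda))\,g_{uv}^\top\nu+O(Wk\delta_0)$.*

*Proof.* Put $\xi=\lambda|\nu|+k\delta_0$. Let $r$ be the positive part of $\mu_u-\nu_u$, restricted to the rows of the pattern. Define $r'$ in the same way for $v$ and the columns. By (7), these vectors are within $\ell_1$-distance $O(\xi)$ of $\mu_u-\nu_u$ and $\mu_v-\nu_v$. In particular, each has total mass $1-|\nu|+O(\xi)$.

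We claim that every vertex cover of the pattern has weight at least $1-|\nu|-O(\xi)$ under $(r,r')$. This is clear for covers containing a whole side, which settles complete patterns. Three types remain.

*Co-matching.* Any other cover omits exactly the two ends of a missing edge $(a,b)$. Put $z=y_u(a)+y_v(b)-1$. By (11) and the symmetry of $\varphi$,

$$\mu_u(a)+\mu_v(b)-1\le\varphi(y_u(a))-\varphi(1-y_v(b))+O(k\delta_0)\le z+\lambda|z|+O(k\delta_0).$$

The last expression increases with $z$. By (6) and (8c), $z\le\nu_u(a)+\nu_v(b)-|\nu|+O(\xi)$, and this bound has absolute value $O(|\nu|+\xi)$. It follows that $r(a)+r'(b)\le1-|\nu|+O(\xi)$, which gives the claim.

*Fan.* Any other cover contains both ends of the center $(a,b)$. The same argument, with $z=1-y_u(a)-y_v(b)$ and (8b), gives $r(a)+r'(b)\ge1-|\nu|-O(\xi)$.

*Matching.* By (6), the errors in (8a) and in the equalities of (7) sum to $O(\xi)$. So the totals of $y_u$ and $y_v$ differ by $O(\xi)$. The absolute differences of matched entries, together with all unmatched entries, sum to $O(|\nu|+\xi)$. Hence $|S_u-S_v|=O(\xi)$. For a matched pair $(a,b)$,

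$$\mu_u(a)-\mu_v(b)=\frac{\varphi(y_u(a))-\varphi(y_v(b))}{S_u}+\mu_v(b)\,\frac{S_v-S_u}{S_u}.$$

Summed over the matching, the deviations of this expression from $y_u(a)-y_v(b)$ are $O(\xi)$. Thus $\sum|r(a)-r'(b)|=O(\xi)$, which gives the claim.

By the max-flow min-cut theorem, the pattern carries a measure $\pi$ of mass at least $1-|\nu|-O(\xi)$ with marginals at most $r$ and $r'$. The marginals of $\nu+\pi$ are then within $O(\xi)$ of $\mu_u,\mu_v$. As in [1], remove mass from the overfull rows and columns, and then fill the remaining deficits. This adds mass $O(\xi)$. The measure $\pi$ costs nothing, and $|\nu|\max g_{uv}\le R\,g_{uv}^\top\nu$, so the bound follows. ∎

Summing over objects and object pairs gives cost at most $(1+\varepsilon)\mathrm{OPT}+\delta/2$ if $c$ is small enough. We round the $\mu_u$ to distributions of polylogarithmic bit size, at an extra cost of at most $\delta/2$, and solve the transportation problems. This proves Theorem 5.

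## 6 Encoding a Metric Labeling Problem

To remove the bound on the spread, we control the errors separately at each distance scale.

By [8], we can sample nested partitions of $K$ with the following properties. They have levels $0,\dots,I$, where $I=O(\log 2W)$. Level 0 is $\{K\}$ and level $I$ consists of singletons. The levels have weights $\tau_i=O(W)$, and $d'(a,b)$ denotes the total weight of the levels that separate $a$ from $b$. Then $d'\ge d$ and $\mathbb E\,d'\le O(\log k)\,d$. The sampling takes time $k^2\,\mathrm{polylog}\,N$.

Let $\kappa=c\varepsilon/(I\log k)$ and $\beta=\delta/(4NW)$, and choose $\delta_0\le\kappa\beta/\mathrm{poly}(NW)$ small enough. For each object pair, use variables $\nu(a,b)\in[0,1]$ with $a\ne b$. For a cluster $C$, let $\mathrm{out}(C)$ and $\mathrm{in}(C)$ be the masses of $\nu$ leaving and entering $C$. For each object, use variables $y_u(C)\in[\beta,1]$, with the constant 1 at level 0. Let $\sigma_u(C)$ be the sum of $y_u$ over the children of $C$. We impose

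$$y_u(C)=\sigma_u(C),\qquad y_u(C)-y_v(C)=\mathrm{out}(C)-\mathrm{in}(C). \tag{12}$$

The first equation is imposed on levels $i<I$ by balances, and the second on levels $i>0$ by COMPARE. Two further balances bound the total cost by $F$, and $\sum h_{uv}\,d'^\top\nu$ by $O(\log k)F$.

The system has $O(NI)$ terms, and all slacks are positive at $y=\nu=1/2$, $m=-1/2$. To see when it is feasible, mix an optimal solution, with weight $1-k\beta$, with the solution that gives all objects the same uniformly random label. By Markov's inequality, with probability at least $1/2$ this mixture satisfies the system for all $F\ge\mathrm{OPT}+\delta/4$. We search over $F$ as in §5.2.

We decode from the top down. Put $\mu_u(K)=1$, and $\mu_u(C')=\mu_u(C)\,y_u(C')/\sigma_u(C)$ for each child $C'$ of $C$. Then

$$\mu_u(C')=f_u(C')\,y_u(C'),$$

where $f_u(C')$ is the product of the ratios $q_u(C)=y_u(C)/\sigma_u(C)$ over the proper ancestors $C$ of $C'$. Since $y\ge\beta$, we have $q_u=1+O(\kappa)$ and $f_u=1+O(\kappa I)$. This bounds the unary costs.

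Fix an object pair. In the following estimates we omit additive terms $\mathrm{poly}(NW)\delta_0$. Let $b(C)=\mathrm{out}(C)+\mathrm{in}(C)$. Let $b^+(C)$ be the sum of $b$ over $C$ and its children, and let $b_i$ be the sum of $b$ over level $i$. The sequence $b_i$ is non-decreasing, and $\sum_i\tau_ib_i=2\,d'^\top\nu$.

Put $e_u=y_u(C)-\sigma_u(C)$. The function $\mathrm{out}-\mathrm{in}$ is additive over the children of $C$. So (6) and (12) give $|e_u-e_v|=O(\kappa b^+(C))$ and $|\sigma_u-\sigma_v|=O(b^+(C))$. Therefore

$$\sigma_v\,(q_u-q_v)=(e_u-e_v)+\frac{e_u}{\sigma_u}(\sigma_v-\sigma_u)=O\bigl(\kappa b^+(C)\bigr). \tag{13}$$

Consider the signed measure $z=\mu_u-\mu_v-(\nu_u-\nu_v)$, which has total mass zero. On each cluster,

$$z=(f_u-1)(y_u-y_v)+y_v\,(f_u-f_v)+(y_u-y_v-\mathrm{out}+\mathrm{in}).$$

Sum the absolute values over level $i$. The first and last terms contribute $O(\kappa Ib_i)$. In the middle term, $|f_u-f_v|$ is at most a constant times the sum of $|q_u-q_v|$ over the ancestors. The values $y_v$ on the level-$i$ descendants of an ancestor $C$ sum to $O(\sigma_v(C))$. By (13), this term also contributes $O(\kappa Ib_i)$.

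The transportation cost of $z$ under the tree metric $d'$ is thus

$$\tfrac12\sum_i\tau_i\sum_{C\text{ on level }i}|z(C)|=O(\kappa I)\,d'^\top\nu.$$

For a metric, the transportation cost is a norm of the difference of the marginals. Since $d\le d'$, transporting $\mu_u$ to $\mu_v$ under $d$ costs at most $d^\top\nu+O(\kappa I)\,d'^\top\nu$. The total cost is then $(1+O(\kappa I\log k))F$, plus the omitted additive terms. We repeat the procedure $O(\log N)$ times and keep the best solution. This proves Theorem 8.

## 7 Encoding a Linear Program

Consider three distinct vertices $a,b,c$ on one side of a pattern and two distinct vertices $0,1$ on the other, such that $(a,1),(b,0),(c,0)$ are edges. We call this configuration UPPER if $(a,0)$ is not an edge. We call it LOWER if neither $(b,1)$ nor $(c,1)$ is an edge. The first part of the next lemma is essentially from [5].

**Lemma 12.** *A pattern without* UPPER *belongs to $\mathcal F$. A pattern without* LOWER *belongs to $\mathcal C$.*

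*Proof.* Without UPPER, every vertex of degree at least 2 is *full*, that is, adjacent to the whole opposite side. We may assume that both sides have at least two vertices. If no vertex is full, the pattern is a matching. If two vertices on one side are full, the pattern is complete. Otherwise, let $a$ be the only full vertex on its side. A neighbor $b$ of another vertex on that side has degree at least 2, so it is full. All remaining vertices have degree 1, and the pattern is a fan with center $(a,b)$.

Without LOWER, any two vertices $i,j$ on the same side have neighborhoods with $|N(i)\setminus N(j)|\le1$. Suppose that the pattern is not a co-matching. By symmetry, assume that some column $j$ has two non-neighbors $b,c$. They have no common neighbor, so $N(b)=\{j_b\}$ and $N(c)=\{j_c\}$ with $j,j_b,j_c$ distinct.

Comparing with $b$ and $c$ shows that every row has degree 1 or neighborhood $\{j_b,j_c\}$. A neighbor of $j$ therefore has neighborhood $\{j\}$, and comparing with it excludes $\{j_b,j_c\}$. So all rows have degree 1. The columns then have disjoint neighborhoods, so they too have degree 1, and the pattern is a matching. ∎

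We now prove Theorem 6. By Lemma 12, $\mathcal Z$ contains a pattern with UPPER and a pattern with LOWER. Fix $k$ large enough to hold both.

First we rewrite $\mathbf{Ax}=\mathbf b$ by the standard construction [7,14]. It uses variables in $[0,1]$ and equations $p=0$, $p=1$ and $p+q=r$, the last on three distinct variables. These can copy a variable and halve it. Choose the least $t\ge1$ with $2^t\ge\sum_j|a_{ij}|+|b_i|$ for all $i$, and generate $2^{-h}x_j$ and $2^{-h}$ for $h\le t$. In each row, move the negative terms to the other side, divide by $2^t$, expand the coefficients in binary, and add the terms one at a time. All partial sums lie in $[0,1]$.

This gives $O(Nt)$ equations. If each holds up to an error $\xi$, then $\|\mathbf{Ax}-\mathbf b\|_\infty=O(2^tNt\,\xi)$.

Represent each variable $p$ by an object $u$ with labels 0 and 1, so that $p=\mu_u(1)$. All its other labels have unary cost 1. The equations $p=0$ and $p=1$ are encoded by one more unary cost 1.

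Write $p+q=r$ as $z_1+z_2+z_3=1$, with the literals $z_1=p$, $z_2=q$ and $z_3=1-r$. Add two objects for this equation, in which labels $1,2,3$ are free and the others cost 1. Join the first to the three variable objects by the pattern with UPPER, and the second by the pattern with LOWER. In the $i$-th pair, relabel the pattern so that $a=i$, $\{b,c\}=\{1,2,3\}\setminus\{i\}$, and vertices 1 and 0 are the labels that make $z_i$ true and false. All label pairs outside the pattern cost 1.

A solution of the equations gives a vector $\boldsymbol\mu$ of cost zero. In both added objects, put mass $z_i$ on label $i$, and use only the edges $(a,1),(b,0),(c,0)$. Hence $\mathrm{OPT}=0$.

Conversely, let $\boldsymbol\mu\in\Lambda$ have cost $\xi$. Label $i$ has mass at most $z_i+O(\xi)$ in the first added object and at least $z_i-O(\xi)$ in the second. Summing over $i$ gives $|z_1+z_2+z_3-1|=O(\xi)$.

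Since $\mathrm{OPT}=0$, the approximation factor plays no role. Any solution with additive error $\delta/O(2^tNt)$ solves the given instance of AccurateLP. This proves Theorem 6.

## 8 Conclusion

For relative error, the LP relaxations of the Potts problem and of every metric labeling problem can be solved in almost-linear time. This is consistent with Theorem 1. The hard Potts instances of [15] have optimum zero only after a reparameterization and the subtraction of a large constant, which does not preserve relative error. Theorems 5 and 6 show that this cannot be repaired: an almost-linear time reduction from the general relaxation to the Potts relaxation that preserved our notion of approximation would solve AccurateLP in almost-linear time.

The results have limits. The hard side of the classification is a reduction, not an unconditional lower bound. The classification covers pairwise costs and classes of patterns closed under relabeling, so it leaves open higher arities and classes that rely on a fixed order of the labels. Finally, the data structure of Theorem 2 makes the algorithms theoretical. It remains open whether a small number of ordinary minimum cut computations can replace it.
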